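# Rescaled Iterative Learning Control for Linear Systems with Convex Output Constraints: Feasibility and Sharp Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reference-adapting iterative learning control (ILC) scheme of Meindl, Molinari, Raisch and Seel respects an output bound whenever a scalar optimization problem is solvable. We show that this problem can become infeasible and that the scheme can stall. We then propose a scheme that rescales the learned input as well. It applies to noise-free linear plants with convex output constraints, a strictly admissible first trial and known norm bounds on the error recursion. It is feasible and safe on every trial, and it retains the limit and asymptotic rate of a stable ILC law whenever that limit is admissible. For contractive laws, a safeguarded version is monotonic above the usual threshold. Without a Q-filter and with a contraction bound in the maximum norm, our error bound is exactly minimax: no safe deterministic scheme improves it on any of the first $J$ trials, if time-varying plants are allowed and a trial has at least $1+J(J+5)/2$ samples.

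## 1. Introduction

Iterative Learning Control (ILC) corrects the input of a repeated task using the errors of earlier trials, see Bristow et al. (2006). A well-designed update shrinks the error by a factor $\gamma<1$ per trial. On the way, however, the output may leave the region in which the plant can be operated safely. This raises two questions: how can this be prevented, and how much learning speed must be given up?

Earlier work falls into two groups. The first redesigns the controller through constrained optimization (Jin et al., 2014; Zuliani et al., 2025) or added feedback (Sebastian et al., 2018). For instance, Liao-McPherson et al. (2022) obtain robust constraint satisfaction and geometric convergence to a point of a tightened constraint set, in general with an offset.

The second group keeps the ILC law and modifies its reference. Laracy and Ossareh (2020) use a reference governor for a polytopic model. The reference-adapting ILC (RAILC) of Meindl et al. (2020) needs only norm bounds and a scalar bisection. Its authors prove constraint satisfaction, provided that the scalar problem is solvable, and give a condition for monotonic convergence above a threshold. They leave solvability on all trials open. Meindl et al. (2024) extend the approach to multivariable systems with linear inequality constraints and report feasibility and monotonic convergence. To our knowledge, none of these works determines the smallest error achievable under the constraints. Our direct comparisons concern the 2020 algorithm.

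The approach taken here is to run the *unconstrained* ILC sequence at reduced amplitude and to reconstruct its full-size output by linearity. Under the assumptions of Section 4, this yields three improvements.

- Feasibility holds on every trial, for any Q-filter. The limit of a stable conventional law is reached whenever it is admissible.
- The learning rate is preserved. Take no Q-filter, a contraction bound $\gamma$ in the maximum norm, a start from rest and a reference on the output bound. The relative error after $j$ trials is then at most $2\gamma^j/(1+\gamma^j)$, whereas that of RAILC is at least $(2\gamma/(1+\gamma))^j$ in the worst case.
- The former value is optimal among all safe deterministic schemes, for time-varying plants and sufficiently long trials. If only a Euclidean contraction bound is known, the number of trials needed to halve the error in this task drops from order at least $\sqrt N$ to the optimal order $\log N$, where $N$ is the trial length.

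Several ingredients are borrowed. Scaling an action towards a safe point is used in bandit optimization (Flaxman et al., 2005; Hutchinson et al., 2023), and transferring learned inputs between amplitudes appears in Xu (1997). The lower bounds use the resisting-oracle method, see Nemirovsky (1992). Related lower bounds for *unconstrained* fixed-point problems, stated in terms of the initial distance to the solution, are due to Park and Ryu (2022) and Lee and Ryu (2023).

Sections 2–4 fix the notation, the ILC model and the problem. Section 5 presents the scheme, and Section 6 proves the lower bounds. Section 7 contains examples, and Section 8 concludes.

## 2. Notation

Vectors and matrices are bold. A subscript indicates the trial, and $\mathbf y(n)$ is the $n$-th entry of $\mathbf y$. The all-ones vector is $\mathbf 1$, and $x_+=\max\{x,0\}$. The symbol $\|\cdot\|$ denotes a fixed norm on $\mathbb R^N$ and its induced matrix norm. The spectral radius is $\rho(\cdot)$.

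## 3. Lifted-System ILC in Brief

On trial $j\ge0$, the plant is
$$\mathbf y_j=\mathbf P\mathbf u_j+\mathbf d,\tag{1}$$
with an invertible $\mathbf P\in\mathbb R^{N\times N}$ and a repeating disturbance $\mathbf d$, both unknown. The plant is *causal* if $\mathbf P$ is lower triangular. Given a reference $\mathbf r$, the error is $\mathbf e_j=\mathbf r-\mathbf y_j$.

Conventional ILC, with learning matrix $\mathbf L$ and Q-filter $\mathbf Q$, iterates the affine map
$$T(\mathbf u)=\mathbf Q\big(\mathbf u+\mathbf L(\mathbf r-\mathbf P\mathbf u-\mathbf d)\big).\tag{2}$$
If $\mathbf u$ has error $\mathbf e$, substituting $\mathbf u=\mathbf P^{-1}(\mathbf r-\mathbf d-\mathbf e)$ shows that $T(\mathbf u)$ has error
$$\mathbf G\mathbf e+\mathbf b,\qquad \mathbf G=\mathbf P\mathbf Q(\mathbf I-\mathbf L\mathbf P)\mathbf P^{-1},\quad \mathbf b=(\mathbf I-\mathbf P\mathbf Q\mathbf P^{-1})(\mathbf r-\mathbf d).\tag{3}$$

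If $\rho(\mathbf G)<1$, the conventional errors tend to $\mathbf e_\infty=(\mathbf I-\mathbf G)^{-1}\mathbf b$ at rate $O(\lambda^j)$ for every $\lambda\in(\rho(\mathbf G),1)$. We write $\mathbf y_\infty=\mathbf r-\mathbf e_\infty$.

**Definition 1** (Seel et al., 2017). A scheme is *monotonically convergent above the threshold* $\kappa$ if $\|\mathbf e_j\|\ge\kappa$ implies $\|\mathbf e_{j+1}\|\le\|\mathbf e_j\|$.

If $\|\mathbf G\|<1$, then (3) gives this property for conventional ILC with $\kappa=\|\mathbf b\|/(1-\|\mathbf G\|)$.

## 4. Problem Formulation

Let $h:\mathbb R^N\to\mathbb R$ be concave, with $|h(\mathbf y)-h(\mathbf y')|\le\|\mathbf y-\mathbf y'\|$. An output is *admissible* if $h(\mathbf y)\ge0$, and we require
$$h(\mathbf y_j)\ge0\qquad\text{for all }j.\tag{4}$$
A convex constraint set is described in this way by the signed distance to its boundary. For the maximum or the Euclidean norm, the bound considered by Meindl et al. (2020) corresponds to
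$$h(\mathbf y)=y_{\max}-\|\mathbf y\|_\infty .\tag{5}$$

**Assumption 1.** The initial input $\mathbf u_0$ gives $\mu:=h(\mathbf y_0)>0$.

**Assumption 2.** The reference satisfies $\delta:=h(\mathbf r)\ge0$.

**Assumption 3.** Finite bounds $\gamma\ge\|\mathbf G\|$ and $\bar\epsilon\ge\|\mathbf b\|$ are known. If $\mathbf Q=\mathbf I$, we take $\bar\epsilon=0$.

These assumptions hold throughout. The first is the strict constraint (15) of Meindl et al. (2020) on trial $0$. We put $E=\|\mathbf e_0\|$ and note that $|\mu-\delta|\le E$. Measurements are exact except in Proposition 5.

For comparison, RAILC applies $\mathbf u_{j+1}=\mathbf Q(\mathbf u_j+\mathbf L(\mathbf r_j-\mathbf y_j))$ with $\mathbf r_j=\mathbf y_j+a\,\mathbf e_j$, where $a\in[0,1]$ is maximal subject to
$$\|\mathbf r_j\|_\infty+\gamma_\infty\|\mathbf r_j-\mathbf y_j\|_\infty+\epsilon_{\rm R}\le y_{\max}.\tag{6}$$
Here $\gamma_\infty$ bounds $\|\mathbf G\|_\infty$, and $\epsilon_{\rm R}$ bounds $\|(\mathbf I-\mathbf P\mathbf Q\mathbf P^{-1})(\mathbf r_j-\mathbf d)\|_\infty$.

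## 5. Rescaled ILC

The scheme stores the conventional input $\hat{\mathbf u}_j$ and applies only a fraction of its deviation from $\mathbf u_0$. Fix safety margins $\eta_j\in[0,\mu)$ for $j\ge1$. Zero margins are allowed, and positive ones make (4) strict.

**Algorithm 1.** Set $\hat{\mathbf u}_0=\mathbf u_0$ and $a_0=1$. After trial $j$:

1. Compute $\hat{\mathbf y}_j=\mathbf y_0+(\mathbf y_j-\mathbf y_0)/a_j$ and $\hat{\mathbf u}_{j+1}=\mathbf Q(\hat{\mathbf u}_j+\mathbf L(\mathbf r-\hat{\mathbf y}_j))$.
2. Form the pair $(\mathbf c,R)=(\mathbf r,\ \gamma\|\mathbf r-\hat{\mathbf y}_j\|+\bar\epsilon)$. If $j\ge1$, form also the pair $(\hat{\mathbf y}_j,\ \gamma\|\hat{\mathbf y}_j-\hat{\mathbf y}_{j-1}\|)$.
3. Let $a_{j+1}$ be the largest $a\in[0,1]$ such that at least one pair satisfies
$$h\big(\mathbf y_0+a(\mathbf c-\mathbf y_0)\big)-aR\ge\eta_{j+1}.\tag{7}$$
4. Apply $\mathbf u_{j+1}=\mathbf u_0+a_{j+1}(\hat{\mathbf u}_{j+1}-\mathbf u_0)$.

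Step 3 amounts to two scalar bisections. For $\mathbf u_0=\mathbf 0$, the update reads
$$\mathbf u_{j+1}=\frac{a_{j+1}}{a_j}\,\mathbf Q\big(\mathbf u_j+\mathbf L(\mathbf r_j-\mathbf y_j)\big),\qquad \mathbf r_j=\mathbf y_0+a_j(\mathbf r-\mathbf y_0).$$
It is thus a reference adaptation followed by a rescaling of everything learned so far.

We begin with feasibility and constraint satisfaction. Neither requires $\gamma<1$ or a small $\bar\epsilon$.

**Proposition 1.** *On every trial, step 3 has a solution $a_{j+1}>0$, and $h(\mathbf y_{j+1})\ge\eta_{j+1}$. Moreover, $\hat{\mathbf u}_j=T^j(\mathbf u_0)$ and $\hat{\mathbf y}_j=\mathbf P\hat{\mathbf u}_j+\mathbf d$.*

**Proof.** The two identities hold for $j=0$. Suppose they hold up to $j$. Then $\hat{\mathbf u}_{j+1}=T(\hat{\mathbf u}_j)$. Put $\mathbf y'=\mathbf P\hat{\mathbf u}_{j+1}+\mathbf d$. By (3),
$$\mathbf r-\mathbf y'=\mathbf G(\mathbf r-\hat{\mathbf y}_j)+\mathbf b,\qquad \mathbf y'-\hat{\mathbf y}_j=\mathbf G(\hat{\mathbf y}_j-\hat{\mathbf y}_{j-1})\quad(j\ge1).$$
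Hence $\|\mathbf y'-\mathbf c\|\le R$ for each pair.

The left side of (7) is continuous and concave in $a$, and it equals $\mu>\eta_{j+1}$ at $a=0$. For each pair, the solutions of (7) therefore form an interval $[0,a^*]$ with $a^*>0$. By (1),
$$\mathbf y_{j+1}=\mathbf y_0+a_{j+1}(\mathbf y'-\mathbf y_0),\tag{8}$$
so step 1 returns $\hat{\mathbf y}_{j+1}=\mathbf y'$. Finally, $\mathbf y_{j+1}$ is within $a_{j+1}R$ of $\mathbf y_0+a_{j+1}(\mathbf c-\mathbf y_0)$. The Lipschitz property and (7) give $h(\mathbf y_{j+1})\ge\eta_{j+1}$. ∎

By concavity, the left side of (7) is at least $(1-a)\mu+a(h(\mathbf c)-R)$. Thus, for either pair used to compute $a_j$ and any $x\ge0$,
$$h(\mathbf c)-R\ge\eta_j-x\quad\Longrightarrow\quad 1-a_j\le\frac{x}{\mu-\eta_j+x}.\tag{9}$$
This estimate rules out stalling.

**Proposition 2.** *Let $\rho(\mathbf G)<1$, $\eta_j\to0$ and $h(\mathbf y_\infty)\ge0$. Then $a_j\to1$ and $\|\mathbf y_j-\mathbf y_\infty\|=O(\lambda^j+\eta_j)$ for every $\lambda\in(\rho(\mathbf G),1)$. If $h(\mathbf y_\infty)>0$, then $\mathbf u_j=T^j(\mathbf u_0)$ for all large $j$.*

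**Proof.** By Proposition 1, $\|\hat{\mathbf y}_j-\mathbf y_\infty\|=O(\lambda^j)$. The second pair therefore satisfies $h(\mathbf c)-R\ge h(\mathbf y_\infty)-O(\lambda^j)$. So (9) applies with $x=O(\lambda^j+\eta_j)$, and eventually with $x=0$ if $h(\mathbf y_\infty)>0$. The claims follow from $\mathbf y_j-\hat{\mathbf y}_j=(1-a_j)(\mathbf y_0-\hat{\mathbf y}_j)$. ∎

The condition $h(\mathbf y_\infty)\ge0$ is necessary for any admissible sequence to tend to $\mathbf y_\infty$.

For the transient, define
$$U_j=\min_{(\mathbf c,R)}\big\{\|\mathbf r-\mathbf y_0-a_j(\mathbf c-\mathbf y_0)\|+a_jR\big\},$$
where the minimum is over the pairs used to compute $a_j$. This number is known before trial $j$.

**Proposition 3.** *Let $\gamma<1$. Put $R_j=\gamma^jE+\bar\epsilon\,\frac{1-\gamma^j}{1-\gamma}$ and $x_j=(R_j+\eta_j-\delta)_+$. Then, for $j\ge1$,*
$$\|\mathbf e_j\|\le U_j\le B_j:=R_j+(E-R_j)_+\frac{x_j}{\mu-\eta_j+x_j}.\tag{10}$$
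*For $\mathbf Q=\mathbf I$ and $\eta_j=0$, the bound $B_j$ equals*
$$B_j^*=\gamma^jE+(1-\gamma^j)E\,\frac{(\gamma^jE-\delta)_+}{\mu+(\gamma^jE-\delta)_+}\ \le\ \Big(1+\frac E\mu\Big)\gamma^jE.\tag{11}$$

**Proof.** The first inequality follows from (8) and $\|\hat{\mathbf y}_j-\mathbf c\|\le R$. By (3) and induction, $\|\mathbf r-\hat{\mathbf y}_{j-1}\|\le R_{j-1}$, so the first pair has $R\le R_j$. Therefore
$$U_j\le(1-a_j)E+a_jR_j=R_j+(1-a_j)(E-R_j).$$
Now apply (9) to the first pair with $x=x_j$. ∎

Algorithm 1 need not be monotonic. To make it so, we replace any trial that might increase the error by a damped conventional step. Since $T$ is affine, such a step still reveals the next conventional output, and no trial is lost.

**Algorithm 2.** Take all $\eta_j>0$. Maintain weights $\omega_{j,0},\dots,\omega_{j,j}$, starting from $\omega_{0,0}=1$. Weights that are not specified are zero. After trial $j$, perform steps 1–3 with
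$$\hat{\mathbf y}_j=\Big(\mathbf y_j-\sum_{i<j}\omega_{j,i}\hat{\mathbf y}_i\Big)\Big/\omega_{j,j}.\tag{12}$$

(a) If $U_{j+1}\le\|\mathbf e_j\|$, perform step 4. Set $\omega_{j+1,0}=1-a_{j+1}$ and $\omega_{j+1,j+1}=a_{j+1}$.

(b) Otherwise, apply
$$\mathbf u_{j+1}=(1-\beta)\mathbf u_j+\beta\,\mathbf Q(\mathbf u_j+\mathbf L\mathbf e_j),\qquad \beta=\frac{h(\mathbf y_j)}{2\,(h(\mathbf y_j)+\gamma\|\mathbf e_j\|+\bar\epsilon)},$$
and set $\omega_{j+1,i}=(1-\beta)\omega_{j,i}+\beta\omega_{j,i-1}$.

**Proposition 4.** *Let $\gamma<1$ and $\kappa=\|\mathbf b\|/(1-\|\mathbf G\|)$. Algorithm 2 is well defined, keeps $h(\mathbf y_j)>0$, and is monotonically convergent above $\kappa$. It satisfies $\|\mathbf e_j\|\le\max\{B_j,\kappa\}$ for $j\ge1$. If $\eta_j\to0$ and $h(\mathbf y_\infty)\ge0$, then $\limsup_j\|\mathbf e_j\|\le\|\mathbf e_\infty\|$.*

**Proof.** We show by induction that $h(\mathbf y_j)>0$ and
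$$\mathbf u_j=\sum_i\omega_{j,i}T^i(\mathbf u_0),\qquad\sum_i\omega_{j,i}=1,\qquad\omega_{j,j}>0.$$
These relations imply that (12) returns the conventional output. Hence $a_{j+1}$ and $U_{j+1}$ are the same as in Algorithm 1.

In case (a), the induction step follows from Proposition 1. In case (b), we have $\beta\in(0,\frac12]$, and the three relations persist because $T$ preserves affine combinations. By (3), the value of $h$ at the output of $T(\mathbf u_j)$ is at least $\delta-\gamma\|\mathbf e_j\|-\bar\epsilon$. Concavity and $\delta\ge0$ give
$$h(\mathbf y_{j+1})\ge(1-\beta)h(\mathbf y_j)-\beta(\gamma\|\mathbf e_j\|+\bar\epsilon)=\tfrac12h(\mathbf y_j)>0.$$

Next consider the error. In case (a), $\|\mathbf e_{j+1}\|\le U_{j+1}\le\min\{\|\mathbf e_j\|,B_{j+1}\}$. In case (b), (3) gives
$$\|\mathbf e_{j+1}\|\le(1-\theta)\|\mathbf e_j\|+\theta\kappa,\qquad\theta=\beta(1-\|\mathbf G\|)\in(0,1),$$
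and $\|\mathbf e_j\|<U_{j+1}\le B_{j+1}$. This proves monotonicity and the error bound.

For the last claim, $a_j\to1$ by Proposition 2, so the second pair yields $\limsup U_j\le\|\mathbf e_\infty\|$. If (a) occurs finitely often, then eventually $\|\mathbf e_j\|<U_{j+1}$, and the claim follows. Otherwise, the errors produced by (a) tend to $\mathbf e_\infty$ by Proposition 2. Case (b) multiplies $\mathbf e_j-\mathbf e_\infty$ by $(1-\beta)\mathbf I+\beta\mathbf G$, which has norm at most one. Hence $\mathbf e_j\to\mathbf e_\infty$. ∎

Proposition 4 holds in every norm, with the threshold of conventional ILC. The corresponding RAILC result requires $\|\mathbf P\mathbf Q(\mathbf I-a\mathbf L\mathbf P)\mathbf P^{-1}\|<1$ uniformly over the step sizes $a$ that occur. The price of Algorithm 2 is that it stores the earlier $\hat{\mathbf y}_i$.

Division by $a_j$ amplifies measurement noise. The next result shows how Algorithm 1 can absorb this effect.

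**Proposition 5.** *Suppose that $\mathbf y_j+\boldsymbol\nu_j$ is measured, with $\|\boldsymbol\nu_j\|\le\sigma$. Let $\ell\ge\|\mathbf P\mathbf Q\mathbf L\|$, $\mu'\in(0,\mu]$ and $D_0\ge E$ be known. Run steps 1 and 4 on the measured data, with $a_0=1$ and*
$$D_{j+1}=\gamma D_j+\bar\epsilon+\ell\sigma\Big(\frac2{a_j}-1\Big),\qquad a_{j+1}=\frac{\mu'}{\mu'+(D_{j+1}-\delta)_+}.$$
*Then (4) holds. If $\gamma+2\ell\sigma/\mu'<1$ and $D^*:=(\bar\epsilon+\ell\sigma)/(1-\gamma)<\delta$, then $a_j=1$ for all large $j$ and $\limsup_j\|\mathbf e_j\|\le D^*$.*

**Proof.** Put $\mathbf y_j'=\mathbf P\hat{\mathbf u}_j+\mathbf d$, so that $\mathbf y_j=(1-a_j)\mathbf y_0+a_j\mathbf y_j'$. Step 1 returns $\mathbf y_j'+\mathbf n_j$, where
$$\mathbf n_j=\big(\boldsymbol\nu_j-(1-a_j)\boldsymbol\nu_0\big)/a_j,\qquad\|\mathbf n_j\|\le\sigma(2/a_j-1).$$
By (3), $\mathbf r-\mathbf y_{j+1}'=\mathbf G(\mathbf r-\mathbf y_j')+\mathbf b+\mathbf P\mathbf Q\mathbf L\mathbf n_j$. Hence $\|\mathbf r-\mathbf y_j'\|\le D_j$, and $h(\mathbf y_j)\ge(1-a_j)\mu'+a_j(\delta-D_j)\ge0$ for $j\ge1$.

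Furthermore, $D_{j+1}\le F(D_j)$, where
$$F(D)=\gamma D+\bar\epsilon+\ell\sigma+(2\ell\sigma/\mu')(D-\delta)_+.$$
Under the additional conditions, $F$ is a nondecreasing contraction with fixed point $D^*$. Thus $\limsup D_j\le D^*<\delta$, which gives both claims. ∎

For $\mathbf Q=\mathbf I$, one may take $\ell=1+\gamma$.

## 6. Limits of Safe Learning

In this section, $\gamma\in(0,1)$, $\mathbf Q=\mathbf L=\mathbf I$ and $\mathbf u_0=\mathbf 0$. A *task* is a triple $(\mathbf y_0,\mathbf r,h)$. The plants compatible with Assumption 3 are
$$\mathbf y=\mathbf y_0+(\mathbf I-\mathbf G)\mathbf u,\qquad\|\mathbf G\|\le\gamma.\tag{13}$$
As in Meindl et al. (2020), time-varying plants are included. This matters, because a causal time-invariant plant without noise is identified by one small impulse.

**Definition 2.** A *learning scheme* is any deterministic rule that computes the next input from $\gamma$, the task and all earlier data. It is *safe* if (4) holds for all plants (13). The *minimax error* $E_j^{\rm opt}$ is the infimum, over safe schemes, of the supremum of $\|\mathbf e_j\|$ over these plants.

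No restriction is placed on memory or computation. We first show that (11) cannot be improved for any values of its parameters.

**Proposition 6.** *Use the maximum norm. Let $\mu,E>0$ and $\delta\ge0$ satisfy $|\mu-\delta|\le E$, and let $N\ge1+J(J+5)/2$. There is a task with these parameters such that, for every safe scheme, some causal plant (13) gives*
$$\|\mathbf e_j\|_\infty\ge B_j^*\qquad\text{for all }j=1,\dots,J.$$
*Hence $E_j^{\rm opt}=B_j^*$, and Algorithm 1 with zero margins attains all these values simultaneously. If $\mu=\delta+E$, the constraint of this task is (5).*

**Proof.** Take $\mathbf y_0=\mathbf 0$, $\mathbf r=E\mathbf 1$ and
$$h(\mathbf y)=\max_{\lambda\in[0,1]}\{\mu+\lambda(\delta-\mu)-\|\mathbf y-\lambda\mathbf r\|_\infty\}.$$
This function is 1-Lipschitz. It is concave because the maximized expression is jointly concave in $(\mathbf y,\lambda)$. From $|\mu-\delta|\le E$ we get $h(\mathbf 0)=\mu$ and $h(\mathbf r)=\delta$. If $\mu=\delta+E$, the triangle inequality shows that $\lambda=0$ is a maximizer, which gives (5) with $y_{\max}=\mu$.

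Apply Lemma 1(i) of Appendix A with $n_0=1$, $\mathcal W=\operatorname{span}\{\mathbf 1\}$ and consecutive sets $S_i$ of sizes $i+2$. The resulting plant is causal.

Fix $j\le J$. Write $g=\gamma^j$ and $\varepsilon=\|\mathbf e_j\|_\infty$, and let $t$ and $M$ be the smallest and largest entries of $\mathbf y_j$. Then $\varepsilon\ge E-t$. Since $B_j^*\le E$, we may assume $t>0$. Inequality (A.1), with $\mathbf w=\mathbf r$ and with $\mathbf w=\frac{M+t}2\mathbf 1$, yields
$$gt\le(1-g)\varepsilon,\qquad gt\le(1-g)\frac{M-t}2.$$
The first inequality and $t\ge E-\varepsilon$ give $\varepsilon\ge gE$. This settles the case $gE\le\delta$.

Now let $gE>\delta$, and put $s=t/(1-g)$. The second inequality says that $[s-gs,\,s+gs]\subseteq[t,M]$. Since $h(\mathbf y_j)\ge0$, some $\lambda\in[0,1]$ satisfies
$$gs+|s-\lambda E|\le\mu+\lambda(\delta-\mu)\le\mu+\frac sE(\delta-\mu)+|s-\lambda E|,$$
where the last step uses $|\delta-\mu|\le E$. Thus $s\le\mu E/(\mu+gE-\delta)$, and
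$$\varepsilon\ge E-(1-g)s\ge E-\frac{(1-g)E\mu}{\mu+gE-\delta}=B_j^*.$$
Proposition 3 supplies the matching upper bound. ∎

For the constraint (5), we can also treat each task individually. Define
$$V_J(x)=\max\Big\{\gamma^JE,\ \frac{2\gamma^JE-(1-\gamma^J)x}{1+\gamma^J}\Big\}.$$

**Proposition 7.** *Use the maximum norm and any task with constraint (5). Let $K=1+J(J+7)/2\le N$, and let $\delta_K$ be $y_{\max}$ minus the $K$-th largest of the numbers $|\mathbf r(n)|$. Then*
$$V_J(\delta_K)\le E_J^{\rm opt}\le V_J(\delta).$$
*The upper bound is guaranteed by Algorithm 1 with a modified reference that depends on $J$. The two bounds coincide if $|\mathbf r(n)|$ attains its peak at $K$ samples, or if $\gamma^JE\le\delta$.*

**Proof.** Put $g=\gamma^J$ and $t=\min\{E,(E+\delta)/(1+g)\}$. Since $E+\delta\le2y_{\max}$, we have $gt\le y_{\max}$. For each $n$, consider the three intervals given by
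$$|x-\mathbf y_0(n)|\le t,\qquad|x-\mathbf r(n)|\le E-t,\qquad|x|\le y_{\max}-gt.$$
They intersect pairwise, because
$$|\mathbf e_0(n)|\le E,\qquad|\mathbf y_0(n)|\le y_{\max}+(1-g)t,\qquad|\mathbf r(n)|\le y_{\max}-\delta\le y_{\max}+E-(1+g)t.$$
Hence they have a common point $\mathbf r'(n)$.

Run Algorithm 1 with reference $\mathbf r'$ and zero margins. We have $\|\mathbf r'-\mathbf y_0\|_\infty\le t$ and $h(\mathbf r')\ge gt$, so (11) gives $\|\mathbf r'-\mathbf y_J\|_\infty\le gt$. Therefore $\|\mathbf e_J\|_\infty\le E-t+gt=V_J(\delta)$.

For the lower bound, choose $n_0$ with $|\mathbf e_0(n_0)|=E$. Among the $K$ samples with the largest $|\mathbf r(n)|$, choose $K-1$ that differ from $n_0$, and split them into sets $S_i$ of sizes $i+3$. Let $\mathbf s\in\{\pm1\}^N$ satisfy $\mathbf s(n)\mathbf r(n)=|\mathbf r(n)|$.

Given a safe scheme, apply Lemma 1(i) with $\mathcal W=\operatorname{span}\{\mathbf e_0,\mathbf s\}$, and put $\varepsilon=\|\mathbf e_J\|_\infty$. The vector $\mathbf z_J=\mathbf y_J-\mathbf y_0=\mathbf e_0-\mathbf e_J$ satisfies $|\mathbf z_J(n_0)|\ge E-\varepsilon$. On the sets $S_i$, safety gives
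$$-\varepsilon\le\mathbf s(n)\big(\mathbf y_J(n)-\mathbf r(n)\big)\le\delta_K.$$
Inequality (A.1), with $\mathbf w=\mathbf e_0$ and with $\mathbf w=\mathbf e_0+\frac{\delta_K-\varepsilon}2\mathbf s$, now yields
$$g(E-\varepsilon)\le(1-g)\min\Big\{\varepsilon,\frac{\varepsilon+\delta_K}2\Big\}.$$
This is equivalent to $\varepsilon\ge V_J(\delta_K)$. The last statement follows from $\delta_K\ge\delta$ and the fact that $V_J(x)=gE$ for $x\ge gE$. ∎

The plant in this proof need not be causal.

The remaining two results concern the *boundary task*: $\mathbf y_0=\mathbf 0$, $\mathbf r=y_{\max}\mathbf 1$ and constraint (5). In the maximum norm, (11) gives $B_j^*=2\gamma^jE/(1+\gamma^j)$ for this task. If only a Euclidean bound on $\mathbf G$ is known, the trial length enters.

**Proposition 8.** *Use the Euclidean norm and the boundary task. Algorithm 1 with zero margins achieves $\|\mathbf e_J\|_2\le E/2$ for*
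$$J=\Big\lceil\frac{\ln(\sqrt N+2)}{\ln(1/\gamma)}\Big\rceil.$$
*For fixed $\gamma$ and $N\to\infty$, every safe scheme needs at least $\frac{\ln N}{2\ln(1/\gamma)}-O(\ln\ln N)$ trials to halve the error on some causal plant (13).*

**Proof.** Here $\mu=y_{\max}$, $\delta=0$ and $E=y_{\max}\sqrt N$. Thus
$$B_j^*/E=\gamma^j(\sqrt N+1)/(1+\gamma^j\sqrt N),$$
which is at most $1/2$ once $\gamma^j\le1/(\sqrt N+2)$.

For the lower bound, let $S_0$ consist of the first $\lceil N/2\rceil$ samples, and let $\mathbf v_0$ be its indicator vector, normalized to Euclidean length one. For large $N$, the other samples contain consecutive sets $S_1,\dots,S_J$ of sizes $i+1$. Apply Lemma 1(ii). If $\|\mathbf e_j\|_2\le E/2$ for some $j\le J$, then
$$\mathbf v_0^T\mathbf y_j\ge y_{\max}\big(\sqrt{N/2}-\sqrt N/2\big)\ge y_{\max}\sqrt N/5.$$
Safety and (A.2) give $\gamma^j\sqrt N/5\le\sqrt{J+1}/(1-\gamma)$. Taking logarithms and using $J=O(\ln N)$ proves the claim. ∎

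Finally, we show that a better choice of the adapted reference cannot by itself give these rates, as long as safety is tested one step at a time. Consider any scheme of the form
$$\mathbf u_{j+1}=\mathbf u_j+\mathbf r_j-\mathbf y_j,\qquad\|\mathbf r_j\|_\infty+\gamma\|\mathbf r_j-\mathbf y_j\|\le y_{\max},\tag{14}$$
with arbitrary $\mathbf r_j\in\mathbb R^N$. By (6), RAILC has this form in the maximum norm. If only $\|\mathbf G\|_2\le\gamma$ is known, the smallest valid bound in (6) is $\gamma_\infty=\gamma\sqrt N$, and (6) again implies (14).

**Proposition 9.** *Apply a scheme (14) to the boundary task.*

*(i) In the maximum norm, the plant $\mathbf P=(1-\gamma)\mathbf I$ gives $\|\mathbf e_j\|_\infty\ge\big(\frac{2\gamma}{1+\gamma}\big)^jE$.*

*(ii) In the Euclidean norm, halving the error takes at least $\frac{\gamma\sqrt N}{2(1+\gamma)}$ trials on every plant (13).*

**Proof.** (i) Put $s=\mathbf r_j(1)-\mathbf y_j(1)$. By (14), $(1+\gamma)s\le s+\gamma|s|\le\mathbf e_j(1)$. Hence
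$$\mathbf e_{j+1}(1)=\mathbf e_j(1)-(1-\gamma)s\ge\frac{2\gamma}{1+\gamma}\,\mathbf e_j(1).$$

(ii) By (14), $\|\mathbf u_{j+1}-\mathbf u_j\|_2\le y_{\max}/\gamma$. The output therefore moves by at most $(1+\gamma)y_{\max}/\gamma$ per trial, and it must move by at least $y_{\max}\sqrt N/2$. ∎

The results of Sections 5 and 6 can be collected as follows.

- Rescaled ILC is feasible and safe on every trial under Assumptions 1–3.
- If conventional ILC is stable and its limit is strictly admissible, Algorithm 1 with margins tending to zero eventually applies the same input on the same trial.
- If $\gamma<1$, Algorithm 2 is monotonic above the conventional threshold.
- For $\mathbf Q=\mathbf I$, the maximum norm and long trials, (11) is the exact deterministic minimax error in terms of $\gamma,\mu,\delta$ and $E$.

## 7. Examples

The first two examples show that the assumptions of Meindl et al. (2020) guarantee neither progress nor solvability of RAILC. Both use $y_{\max}=1$, the maximum norm and zero margins.

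**Stalling.** Let $0<\gamma<1$, $0<\delta<\gamma^2/(1+\gamma)^2$, $\mathbf Q=\mathbf L=\mathbf I$, $\mathbf u_0=\mathbf d=\mathbf 0$ and
$$\mathbf P=\begin{bmatrix}1&0\\ \gamma&1\end{bmatrix},\qquad\mathbf r=(1-\delta)\mathbf 1.$$
This plant is causal and time-invariant, with $\|\mathbf G\|_2=\|\mathbf G\|_\infty=\gamma$. RAILC selects $\mathbf r_0=\mathbf 1/(1+\gamma)$ and obtains $\mathbf y_1=(1/(1+\gamma),\,1)^T$. In the next update, the left side of (6) is at least
$$1+a\Big(\frac{\gamma^2}{1+\gamma}-(1+\gamma)\delta\Big),$$
which exceeds $1$ for all $a>0$. The input never changes again, and the error stays above $\gamma/(1+\gamma)^2$. Since $\mathbf G^2=\mathbf 0$, Algorithm 1 has $\hat{\mathbf y}_2=\mathbf r$, and hence $\mathbf y_3=\mathbf r$.

**Infeasibility.** Let $N=1$, $P=1$, $Q=4/5$, $L=3/2$, $d=r=9/10$ and $u_0=-9/10$. Then $\gamma_\infty=2/5$, and $\epsilon_{\rm R}=1/5$ is a valid bound for all $r_j\in[0,1]$. RAILC selects $r_0=4/7$ and obtains $y_1=303/350$. Both $y_1$ and $r$ exceed $1-\epsilon_{\rm R}$, so (6) has no solution in the next update. Here $b=0$ and $y_\infty=r$, so Algorithm 1 converges to $r$ for any choice of $\bar\epsilon$.

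**Trial counts.** Meindl et al. (2020) report $\gamma_\infty=0.64$ and $\gamma_2=0.5$ for their robot. The table evaluates our worst-case formulas for the boundary task with these two values. It is not an experiment.

| Goal | Conventional ILC (may be unsafe) | Algorithm 1 | Any scheme (14) |
|---|---|---|---|
| Relative error $10^{-3}$, maximum norm, $\gamma=0.64$ | $16$ | $\le18$ | $\ge28$ |
| Relative error $1/2$, Euclidean norm, $\gamma=0.5$, $N=10^4$ | $1$ | $\le7$ | $\ge17$ |

## 8. Conclusion

Rescaling the learned input together with the reference removes the solvability condition of RAILC and keeps its scalar optimization. For noise-free linear plants, it preserves the asymptotic rate of a stable conventional law whose limit is admissible. Without a Q-filter, its maximum-norm error bound is exactly minimax among deterministic schemes for time-varying plants and long trials.

The construction relies on linearity. Noise has been treated only for a variant of Algorithm 1, and the lower bounds do not cover randomized schemes or nontrivial Q-filters.

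## Appendix A. A Worst-Case Plant

The following construction passes the model error along a chain of short blocks of samples. Each trial uncovers at most one further link.

**Lemma 1.** *Let $\gamma\in(0,1)$, and let $\mathcal W\subseteq\mathbb R^N$ be a subspace of dimension at most $k$. Let $S_0,\dots,S_J$ be disjoint sets of samples with $|S_i|=i+k+1$ for $i\ge1$, and put $S=S_1\cup\dots\cup S_J$. Fix a learning scheme, and write $\mathbf z_j=\mathbf y_j-\mathbf y_0$.*

*(i) If $S_0=\{n_0\}$, there is a plant (13) with $\|\mathbf G\|_\infty\le\gamma$ such that, for $1\le j\le J$ and all $\mathbf w\in\mathcal W$,*
$$\gamma^j|\mathbf z_j(n_0)|\le(1-\gamma^j)\max_{n\in S}|\mathbf z_j(n)-\mathbf w(n)|.\tag{A.1}$$

*(ii) If $k=0$ and $\mathbf v_0$ is a Euclidean unit vector supported on $S_0$, there is a plant (13) with $\|\mathbf G\|_2\le\gamma$ such that, for $1\le j\le J$,*
$$\gamma^j|\mathbf v_0^T\mathbf z_j|\le\frac{\sqrt{J+1}}{1-\gamma}\,\|\mathbf z_j\|_\infty.\tag{A.2}$$

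*In both cases, the plant is causal if each $S_{i-1}$ precedes $S_i$ in time.*

**Proof.** In case (i), let $\mathbf v_0$ be the $n_0$-th coordinate vector, $\mathbf G_0=\gamma\mathbf v_0\mathbf v_0^T$ and $(p,q)=(\infty,1)$. In case (ii), let $\mathbf G_0=\mathbf 0$ and $(p,q)=(2,2)$.

We construct the plant while the scheme runs. Suppose that the scheme has chosen $\mathbf u_1,\dots,\mathbf u_j$, where $j\le J$. Orthogonality to these inputs and to $\mathcal W$ imposes at most $j+k<|S_j|$ linear conditions. Hence some $\mathbf v_j$ supported on $S_j$, with $\|\mathbf v_j\|_q=1$, satisfies all of them.

Put $\mathbf f_j=\operatorname{sign}(\mathbf v_j)$ in case (i), with $\operatorname{sign}(0)=0$, and $\mathbf f_j=\mathbf v_j$ in case (ii). Then $\mathbf f_j$ is supported on $S_j$, and $\|\mathbf f_j\|_p=\mathbf v_j^T\mathbf f_j=1$. Answer trial $j$ with
$$\mathbf z_j=(\mathbf I-\mathbf G_j)\mathbf u_j,\qquad\mathbf G_j=\mathbf G_0+\gamma\sum_{i=1}^j\mathbf f_i\mathbf v_{i-1}^T.$$

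For $i>j$ we have $\mathbf v_{i-1}^T\mathbf u_j=0$, so later terms do not change earlier answers. All answers are therefore those of the single plant with $\mathbf G=\mathbf G_J$.

In case (i), every row of $\mathbf G$ has 1-norm at most $\gamma$. In case (ii), the $\mathbf v_i$ are orthonormal. Thus $\|\mathbf G\|_p\le\gamma$ in both cases, and the same holds for each $\mathbf G_j$. If the sets are ordered in time, $\mathbf G$ is lower triangular.

Since the supports are disjoint, $\mathbf v_i^T\mathbf z_j=\mathbf v_i^T\mathbf u_j-\gamma\,\mathbf v_{i-1}^T\mathbf u_j$ for $i\ge1$. Telescoping and using $\mathbf v_j^T\mathbf u_j=0$ gives
$$\sum_{i=1}^j\gamma^{j-i}\,\mathbf v_i^T\mathbf z_j=-\gamma^j\,\mathbf v_0^T\mathbf u_j.$$
Consequently,
$$\gamma^j|\mathbf v_0^T\mathbf u_j|\le\frac{1-\gamma^j}{1-\gamma}\max_{1\le i\le j}|\mathbf v_i^T\mathbf z_j|.\tag{A.3}$$

In case (i), $\mathbf z_j(n_0)=(1-\gamma)\mathbf v_0^T\mathbf u_j$, and for $i\ge1$,
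$$|\mathbf v_i^T\mathbf z_j|=|\mathbf v_i^T(\mathbf z_j-\mathbf w)|\le\max_{n\in S}|\mathbf z_j(n)-\mathbf w(n)|.$$
Inserting these into (A.3) gives (A.1).

In case (ii), $\mathbf v_0^T\mathbf z_j=\mathbf v_0^T\mathbf u_j$, and $|\mathbf v_i^T\mathbf z_j|\le\sqrt{i+1}\,\|\mathbf z_j\|_\infty$ for $i\ge1$. Inserting these into (A.3) gives (A.2). ∎
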